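# Stable Financial Networks When Firms Disagree About the Value of Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Jalan, Chakrabarti, and Sarkar, mean-variance firms use payments to agree on bilateral contracts, and a unique stable network exists for almost all beliefs. The model requires payments to be riskless and equally valued by both parties. We relax both requirements. With unequal valuations, each cycle of firms has a *gain*, which measures how a payment grows in value as it travels around the cycle. Each firm has a *hedging ratio*, which measures how much its contracts can offset one another. Fix the permitted edges, the valuations, and a bound below one on each hedging ratio. We prove that a unique stable network exists for all differentiable, strongly convex risk functions within these bounds if and only if, on every cycle, the gain times the product of the bounds is less than one. For mean-variance firms, the same condition is exact for the convergence of suitably damped pairwise negotiations. Beyond the threshold, there are settings with divergence or multiplicity that survives small changes in beliefs. When payments are risky and all joint covariances are positive definite, mean-variance firms have a finite, odd number of stable points for almost all expected payoffs.

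## 1. Introduction

A financial network records many separate agreements between pairs of firms. These agreements interact, because a firm uses one contract to hedge another. To predict the network, or its response to an intervention, we need to know that the firms' beliefs determine it.

Jalan, Chakrabarti, and Sarkar (2024), henceforth JCS, give a model in which this can be studied. Each pair of firms sets a per-unit price for its contract. A network is stable if every firm holds its favorite portfolio at these prices. The main theorem of JCS reduces existence to a column-space condition. They deduce that the stable network is almost always unique, and show that damped pairwise negotiations find it.

Their analysis rests on two explicit assumptions. Both parties must assign the same present value to a payment, and payments must not affect risk. Both hold for cash paid up front. But a price is often a spread paid over several years. Two firms may discount this stream differently, or pay different taxes on it. The stream also stops if the payer defaults. This leads to three questions:

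1. How much disagreement about payments is compatible with a unique stable network?
2. When can firms still find that network by negotiating in pairs?
3. Does a stable network exist when the payments themselves are risky?

We first place these questions in the literature.

**Equal valuations.** When utility is transferable, equilibria maximize total welfare. Hatfield and Kominers (2015) use this to prove existence for concave valuations of divisible contracts. The same argument gives existence and uniqueness for all beliefs in the JCS model. That conclusion can also be extracted from the positive definiteness established in the proof of JCS's Theorem 4. We recover it as a special case and do not claim it as new. Later work on the model studies strategic misreporting, again with equal valuations (Jalan and Chakrabarti 2024).

**Trading networks with frictions.** Fleiner et al. (2019) and Schlegel (2022) allow imperfectly transferable utility, with indivisible trades and substitutable preferences. Lock et al. (2024) and Finster et al. (2026) study decentralized price dynamics for indivisible trades. Our contracts are divisible and unbounded, and correlations can make them either complements or substitutes.

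**Conditions on cycles.** Galichon et al. (2022) prove that equilibrium flows exist under assumptions that exclude profitable loops. Our condition permits profitable loops, up to an exact limit set by hedging. The secant criterion for cyclic systems (Arcak and Sontag 2006) also compares a product around a cycle with a threshold, and is proved by diagonal weighting. Weighting to obtain monotonicity goes back to Rosen (1965). Our hedging ratio is a reparametrization of the constant that defines $P_*(\kappa)$-matrices (Kojima et al. 1991).

**Generic existence.** Duffie and Shafer (1985) prove generic existence in incomplete markets by compactifying the set of asset spans. Hirsch et al. (1990) recast this argument using vector bundles. We adapt their method to risky payments. Bich and Fixary (2022) prove an oddness theorem for the different concept of pairwise stability.

### 1.1. Our Contributions

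**An exact criterion (Section 2).** We give a condition on cycles that is necessary and sufficient for existence and uniqueness across all beliefs with given bounds on hedging. It allows any set of permitted edges and any differentiable, strongly convex risk functions. It holds automatically in the JCS model. Under this condition and two-sided curvature bounds, negotiations converge at an explicit rate. For mean-variance firms with risky payments and positive definite covariances, we prove generic existence without any cycle condition.

**Consequences for regulation (Section 3).** Strictly beyond the threshold, there are open sets of beliefs for which negotiations diverge under every dampening factor. With convex contract costs, there can also be several stable networks. The criterion extends to nonlinear valuations with bounded slopes, such as those created by taxes.

**The value of a common risk model (Section 4).** Suppose all edges are permitted and mean-variance firms have sufficiently close covariance beliefs. Then the stable network is unique however much they disagree about payments.

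**Notation.** We write $[n]=\{1,\dots,n\}$ and use bold letters for vectors. The symbol $\partial_j$ is the partial derivative in coordinate $j$, and $Q_{i;jk}$ is an entry of the matrix $Q_i$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The condition number of $A\succ0$ is $\lambda_{\max}(A)/\lambda_{\min}(A)$.

## 2. The Model

Firm $i\in[n]$ may contract with the firms in a nonempty set $J_i\subseteq[n]$, where $j\in J_i$ if and only if $i\in J_j$. The case $i\in J_i$ represents self-investment. Let $F=\{(i,j):i<j,\ j\in J_i\}$.

The contract between $i$ and $j$ has size $W_{ij}\in\mathbb R$. Firm $i$ pays $P_{ij}$ per unit to firm $j$ (JCS call this price $P_{ji}$). The pair $(W,P)$ is *feasible* if $W=W^T$, $P=-P^T$, and both vanish on prohibited pairs. With $\boldsymbol w_i=(W_{ij})_{j\in J_i}$, firm $i$'s utility is

$$
g_i(W,P)=\sum_{j\in J_i}W_{ij}(\mu_{ij}-\theta_{ij}P_{ij})-R_i(\boldsymbol w_i). \tag{1}
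$$

Here $\mu_{ij}$ is the return that $i$ expects from a unit contract with $j$. The *valuation* $\theta_{ij}>0$ is the value to $i$ of one unit of payment on that contract. We set $\theta_{ii}=1$ and write $\Theta=(\theta_{ij})$. The *risk function* $R_i$ is continuously differentiable and strongly convex.

A firm is *mean-variance* if $R_i(\boldsymbol w)=\gamma_i\boldsymbol w^T\Sigma_i\boldsymbol w$, where $\gamma_i>0$ and $\Sigma_i\succ0$ is indexed by $J_i$. The JCS model has mean-variance firms and $\theta_{ij}=1$ throughout.

**Definition 1 (Stable Point).** A feasible $(W,P)$ is stable if, for each $i$, the vector $\boldsymbol w_i$ maximizes (1) over $\mathbb R^{J_i}$ at the prices $P$.

### 2.1. Characterizing Stable Points

Our criterion compares two quantities. The first measures disagreement about payments.

**Definition 2 (Gain).** A cycle $C=(i_1,\dots,i_k)$ is a sequence of $k\ge3$ distinct firms with $i_{s+1}\in J_{i_s}$, where $i_{k+1}=i_1$. Its gain is

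$$
G(C)=\prod_{s=1}^k\frac{\theta_{i_{s+1}i_s}}{\theta_{i_si_{s+1}}}.
$$

Each factor is the receiver's valuation divided by the payer's. Reversing a cycle inverts its gain. If $G(C)>1$, payments can be passed around $C$ so that each member values its receipt at $G(C)^{1/k}$ times its outlay. Hence, any feasible point with nonzero contracts all along $C$ is Pareto dominated. So stable points can no longer be obtained by maximizing welfare.

The second quantity measures hedging.

**Definition 3 (Hedging Ratio).** For a risk function $R$ and points $\boldsymbol x\ne\boldsymbol x'$, define the *contributions*

$$
r_j=(x_j-x_j')\big(\partial_jR(\boldsymbol x)-\partial_jR(\boldsymbol x')\big).
$$

Let $r^+=\sum_j\max(r_j,0)$ and $r^-=\sum_j\max(-r_j,0)$. The hedging ratio is $h(R)=\sup_{\boldsymbol x\ne\boldsymbol x'}r^-/r^+$.

Strong convexity gives $r^+>r^-$, so $h(R)\in[0,1]$. For a mean-variance firm, $r_j$ is proportional to contract $j$'s contribution to the variance of the portfolio $\boldsymbol x-\boldsymbol x'$. So $h$ is the largest fraction of the positive contributions that hedges can cancel. It is zero for uncorrelated contracts. It does not depend on risk aversion or on the units of the contracts.

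**Lemma 1 (Bounds on Hedging).**

1. Adding a differentiable separable convex cost to $R$ does not increase $h(R)$.
2. Suppose $R$ is twice continuously differentiable, and each of its Hessians, rescaled to have unit diagonal, has condition number at most $\kappa$. Then $h(R)\le\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$.

Fix the sets $J_i$ and the valuations $\Theta$. For $\boldsymbol\beta\in[0,1]^n$, a *$\boldsymbol\beta$-setting* is a choice of expected returns and risk functions with $h(R_i)\le\beta_i$ for all $i$. Our main result follows. All proofs are in Appendix A.

**Theorem 1 (Exact Criterion for Existence, Uniqueness, and Convergence).** For any $\boldsymbol\beta\in[0,1)^n$, the following are equivalent.

1. Every cycle $C$ satisfies
$$
G(C)\prod_{i\in C}\beta_i<1. \tag{2}
$$
2. Every $\boldsymbol\beta$-setting has exactly one stable point.
3. Every mean-variance $\boldsymbol\beta$-setting has at least one stable point.
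4. Every mean-variance $\boldsymbol\beta$-setting has at most one stable point.
5. In every mean-variance $\boldsymbol\beta$-setting, pairwise negotiations (Section 2.2) converge from all initial prices for some dampening factor $\eta\in(0,1)$.

The criterion is exact for the class of $\boldsymbol\beta$-settings. An individual setting may have a unique stable point even when (2) fails; Section 4 gives examples.

**Corollary 1.**

1. The stable point exists and is unique for all expected returns and all risk functions if and only if every cycle has gain one.
2. Let $\kappa>1$. The stable point exists and is unique in all mean-variance settings whose correlation matrices have condition number at most $\kappa$ if and only if every cycle satisfies
$$
G(C)^{1/|C|}<\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^2 .
$$

Part 1 shows that the condition in JCS's Theorem 1 always holds. It also covers their Theorem 6 on contract costs, without requiring a shared covariance or a complete network. Part 2 shows that the tolerance for disagreement is substantial. For $\kappa=100$, the two valuations on every edge may differ by a factor of $1.49$, in a network of any size.

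**Example 1.** Take three firms on a triangle, with no self-investment and indices modulo 3. Let $\gamma_i=1/2$, $\theta_{i,i+1}=1$, and $\theta_{i,i-1}=\tau$. In the coordinates $(i-1,i+1)$, let

$$
\Sigma_i=\begin{bmatrix}20&-8\\-8&5\end{bmatrix}.
$$

The correlation is $-0.8$, so $\kappa=9$. Hence, the stable point is unique for $1/4<\tau<4$. Now take $\tau=4$ and zero expected returns. Then $W_{i,i+1}=s$ and $P_{i,i+1}=3s$ is stable for every real $s$. $\square$

### 2.2. Reaching the Stable Point by Pairwise Negotiations

Let $\boldsymbol x_i(P)=(x_{ij}(P))_{j\in J_i}$ be firm $i$'s optimal portfolio at prices $P$. Each firm fixes a positive diagonal matrix $D_i$ that describes how its demand responds to prices. In each round, all pairs $(i,j)\in F$ update

$$
P_{ij}(t+1)=P_{ij}(t)+\eta\,\frac{x_{ij}(P(t))-x_{ji}(P(t))}{L_{ij}},
\qquad L_{ij}=\theta_{ij}D_{i;jj}+\theta_{ji}D_{j;ii}. \tag{3}
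$$

For mean-variance firms, we always take $D_i$ to be the diagonal of $Q_i=(2\gamma_i\Sigma_i)^{-1}$. Then the undamped update is the price at which $i$ and $j$ agree when all other prices are held fixed. With equal valuations, (3) is Algorithm 1 of JCS.

The speed of convergence depends on the slack in (2).

**Definition 4 (Margin).** A number $\delta\in(0,1]$ is a margin for $\boldsymbol\beta\in[0,1]^n$ if every cycle satisfies $G(C)\prod_{i\in C}\big(\beta_i+\delta(1-\beta_i)\big)\le1$.

There are finitely many cycles, so (2) implies that a margin exists. If all gains equal one, then $\delta=1$ is a margin for every $\boldsymbol\beta$.

**Theorem 2 (Rate of Convergence).** Consider a $\boldsymbol\beta$-setting with margin $\delta$. Suppose each $R_i$ is twice continuously differentiable, and there are constants $0<a\le b$ such that

$$
aD_i\preceq(\nabla^2R_i(\boldsymbol w))^{-1}\preceq bD_i\quad\text{for all }i\text{ and }\boldsymbol w.
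$$

Then there is a unique stable point $(W^\star,P^\star)$. There is also a weighted Euclidean norm $\|\cdot\|_*$, given in Appendix A.3, such that for all $0<\eta<2\delta/b$,

$$
\|P(t)-P^\star\|_*^2\le\big(1-a\eta(2\delta-b\eta)\big)^t\,\|P(0)-P^\star\|_*^2 .
$$

The choice $\eta=\delta/b$ gives the factor $1-\delta^2a/b$. For mean-variance firms whose correlation matrices have condition number at most $\kappa$, we can take $a=1/\kappa$ and $b=\kappa$. So, given $\kappa$ and $\delta$, the rate does not depend on the number of firms, their risk aversions, or their variances.

### 2.3. Stable Points under Risky Payments

We now let payments carry risk. Firm $i$ believes that a unit contract with $j$ pays a random amount $X_{ij}$ with mean $\mu_{ij}$. It believes that a unit of payment is worth $Y_{ij}=\theta_{ij}+\epsilon\xi_{ij}$, where $\xi_{ij}$ has mean zero and $\epsilon\ge0$. Its total payoff and utility are

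$$
\Pi_i=\sum_{j\in J_i}W_{ij}(X_{ij}-P_{ij}Y_{ij}),\qquad g_i=\mathbb E\,\Pi_i-\gamma_i\operatorname{Var}\Pi_i .
$$

Let $\Omega_i$ be the joint covariance of $(X_{ij})_{j\in J_i}$ and $(\xi_{ij})_{j\in J_i\setminus\{i\}}$. Stable points are defined as before. Prices now change each firm's covariance matrix, so the stability conditions are nonlinear.

**Theorem 3 (Risky Payments).** Fix any permitted edges, any $\gamma_i>0$, and any $\Omega_i\succ0$.

1. Fix $\epsilon>0$. For Lebesgue-almost all $(\mu_{ij})$ and $\Theta$, the number of stable points is finite and odd. In particular, a stable point exists.
2. Fix $(\mu_{ij})$ and $\Theta$. Suppose the quadratic form of each $\Omega_i$ has hedging ratio at most $\beta_i$, and $\boldsymbol\beta$ has a margin. Then there is exactly one stable point for all sufficiently small $\epsilon$.

With equal valuations, the hypothesis of part 2 always holds. But its restriction to small $\epsilon$ cannot be dropped.

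**Example 2.** Let $\epsilon=1$, $\gamma_i=1/2$, and $\theta_{ij}=1$. Let all the random variables be uncorrelated, with $\operatorname{Var}\xi_{ij}=1$. For each $(i,j)\in F$, give $X_{ij}$ mean 12 and variance 21, and give $X_{ji}$ mean 0 and variance 1. The two firms agree at the price $P_{ij}=p$ exactly when

$$
\frac{12-p}{21+p^2}=\frac{p}{1+p^2},\quad\text{that is,}\quad(p-1)(p-2)(p-3)=0.
$$

So there are exactly $3^{|F|}$ stable points. $\square$

## 3. Insights for Regulators

For the rest of the paper, payments are riskless.

### 3.1. Effect of Crossing the Threshold

The failure in Example 1 comes from a singular linear system, which a small perturbation would repair. Strictly beyond the threshold, there are failures that perturbation cannot repair.

**Theorem 4 (Persistent Failures).** Let $\boldsymbol\beta\in[0,1)^n$, and suppose $G(C)\prod_{i\in C}\beta_i>1$ for some cycle $C$.

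1. There is a mean-variance $\boldsymbol\beta$-setting in which, for every $\eta>0$, the prices in (3) are unbounded for almost all initial prices. The same holds for all expected returns and all sufficiently close covariances.
2. There is a $\boldsymbol\beta$-setting, with mean-variance risk plus separable quartic costs, that has at least three stable points. At least two persist under all sufficiently small changes to the expected returns, covariances, and valuations.

Thus, slowing the negotiations need not restore convergence. Also, (2) becomes harder to satisfy as hedging improves. Better hedges can therefore remove the guarantee of stability even when no valuation changes.

### 3.2. Effect of Taxes on Payments

Taxes and funding costs can make the value of a payment nonlinear in the price. Replace $\theta_{ij}P_{ij}$ in (1) by $\phi_{ij}(P_{ij})$. Fix bounds $0<\theta^-_{ij}\le\theta^+_{ij}$. Call $\phi_{ij}$ *admissible* if it is continuously differentiable, $\phi_{ij}(0)=0$, and $\theta_{ij}^-\le\phi_{ij}'\le\theta_{ij}^+$.

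**Theorem 5 (Nonlinear Valuations).** Let $\boldsymbol\beta\in[0,1)^n$. Every $\boldsymbol\beta$-setting has exactly one stable point under all admissible valuations if and only if every cycle $(i_1,\dots,i_k)$ satisfies

$$
\prod_{s=1}^k\beta_{i_s}\frac{\theta^+_{i_{s+1}i_s}}{\theta^-_{i_si_{s+1}}}<1. \tag{4}
$$

So a regulator can certify uniqueness from bounds on marginal valuations and correlations. It needs no information about expected returns or risk aversions.

## 4. Insights for Firms

The counterexamples behind Theorem 1 let each firm have its own covariance beliefs. In a complete network, approximate agreement about risk makes up for any disagreement about payments.

**Theorem 6 (Nearly Shared Covariance).** Suppose all firms are mean-variance and $J_i=[n]$ for all $i$. Suppose some $\Sigma\succ0$ with condition number $\kappa$ satisfies

$$
\|\Sigma_i-\Sigma\|\le\frac{\lambda_{\min}(\Sigma)}{3\sqrt\kappa}\quad\text{for all }i.
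$$

Then there is exactly one stable point for all valuations $\Theta$, expected returns, and risk aversions.

This applies when firms use a common public risk model, or estimate one covariance matrix accurately enough from separate samples. The theorem makes no claim about the convergence of negotiations.

## 5. Conclusions

A unique stable network does not require firms to agree on what payments are worth. For a given bound on each firm's hedging, the exact requirement is one inequality per cycle. For mean-variance firms, existence, uniqueness, and convergence are guaranteed on precisely the same region. With risky payments and positive definite covariances, stable points still exist generically, but there may be exponentially many. We leave open whether negotiations can find one when payment risk is large.

## Appendix A: Proofs

By concavity, a feasible $(W,P)$ is stable if and only if

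$$
\partial_jR_i(\boldsymbol w_i)=\mu_{ij}-\theta_{ij}P_{ij}\quad\text{for all }i\text{ and }j\in J_i. \tag{5}
$$

Let $\mathcal W$ be the space of symmetric matrices supported on permitted pairs. Define $E_{ij}(W)=(\partial_jR_i(\boldsymbol w_i)-\mu_{ij})/\theta_{ij}$. Then (5) says $P_{ij}=-E_{ij}(W)$. So stable points correspond one-to-one to solutions $W\in\mathcal W$ of

$$
E_{ij}(W)+E_{ji}(W)=0\quad\text{for all permitted pairs}. \tag{6}
$$

For mean-variance firms, (6) is a square linear system.

### A.1. Proof of Lemma 1

For $\beta\in[0,1]$, the minimum of $\sum_j\lambda_jr_j$ over $\lambda_j\in[\beta,1]$ is $\beta r^+-r^-$. Hence,

$$
h(R)\le\beta\iff\sum_j\lambda_jr_j\ge0\ \text{ for all }\boldsymbol x,\boldsymbol x'\text{ and all }\lambda_j\in[\beta,1]. \tag{7}
$$

A separable convex cost adds a nonnegative number to each $r_j$. This proves part 1.

For part 2, first suppose the Hessian is a constant $H$. Then $r_j=u_j(H\boldsymbol u)_j$ with $\boldsymbol u=\boldsymbol x-\boldsymbol x'$. Replacing $(H,\boldsymbol u)$ by $(DHD,D^{-1}\boldsymbol u)$ for a positive diagonal $D$ preserves each $r_j$. So we may assume that the spectrum of $H$ lies in $[1,\kappa]$. Then $(H-I)(H-\kappa I)\preceq0$. As in a standard proof of the Kantorovich inequality,

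$$
2\sqrt\kappa\,(r^++r^-)\le\|H\boldsymbol u\|^2+\kappa\|\boldsymbol u\|^2\le(\kappa+1)\boldsymbol u^TH\boldsymbol u=(\kappa+1)(r^+-r^-).
$$

This rearranges to $(\sqrt\kappa+1)^2r^-\le(\sqrt\kappa-1)^2r^+$.

In general, $r_j=\int_0^1u_j\big(\nabla^2R(\boldsymbol x'+t\boldsymbol u)\boldsymbol u\big)_j\,dt$. The inequality in (7) holds for the integrands at each $t$, and hence for the integrals. $\square$

### A.2. A Margin Implies a Unique Stable Point

Let $\delta$ be a margin for $\boldsymbol\beta\in[0,1]^n$, and put $\tilde\beta_i=\beta_i+\delta(1-\beta_i)$. Suppose $h(R)\le\beta_i$ and all $\lambda_j\in[\tilde\beta_i,1]$. Then the contributions of $R$ satisfy

$$
\sum_j\lambda_jr_j\ge\tilde\beta_ir^+-r^-=\delta(r^+-r^-)+(1-\delta)(\beta_ir^+-r^-)\ge\delta\sum_jr_j. \tag{8}
$$

We now choose such weights so that the two sides of every payment cancel.

**Lemma 2.** There are numbers $c_i>0$ and $d_{ij}=d_{ji}>0$ such that $\lambda_{ij}:=d_{ij}/(c_i\theta_{ij})\in[\tilde\beta_i,1]$ for all $i$ and $j\in J_i$.

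*Proof.* For distinct $i$ and $j\in J_i$, give the arc $i\to j$ the weight $\tilde\beta_i\theta_{ij}/\theta_{ji}$. The weight of a walk is the product of its arc weights.

A cycle has weight at most one, by Definition 4 applied to its reversal. The closed walk $i\to j\to i$ has weight $\tilde\beta_i\tilde\beta_j\le1$. So deleting closed subwalks never lowers the weight of a walk.

Let $c_j$ be the largest weight of a walk ending at $j$, where the empty walk has weight one. This maximum is attained on one of the finitely many simple paths. Extending a walk by one arc gives $c_j\theta_{ji}\ge\tilde\beta_ic_i\theta_{ij}$. Hence, $d_{ij}=\min(c_i\theta_{ij},c_j\theta_{ji})$ has the required properties, including when $i=j$. $\square$

**Proposition 1.** If $\boldsymbol\beta\in[0,1]^n$ has a margin, every $\boldsymbol\beta$-setting has exactly one stable point.

*Proof.* Define $T:\mathcal W\to\mathcal W$ by $T(W)_{ij}=d_{ij}(E_{ij}(W)+E_{ji}(W))/2$. Its zeros are the solutions of (6).

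Take $W,W'\in\mathcal W$, and let $r_{ij}$ be the contributions of $R_i$ at $(\boldsymbol w_i,\boldsymbol w_i')$. Let $m_i>0$ be the strong convexity modulus of $R_i$. By the symmetry of $d$ and $W-W'$, and then by (8),

$$
\langle W-W',T(W)-T(W')\rangle=\sum_ic_i\sum_{j\in J_i}\lambda_{ij}r_{ij}
\ge\delta\sum_ic_i\sum_{j\in J_i}r_{ij}\ge\delta\min_i(c_im_i)\,\|W-W'\|_F^2. \tag{9}
$$

So $T$ is continuous and strongly monotone. Such a map of a Euclidean space to itself is a bijection (Ortega and Rheinboldt 1970, Section 6.4). Hence, $T$ has exactly one zero. $\square$

### A.3. Proof of Theorem 2

Proposition 1 gives the stable point. With the weights of Lemma 2, define

$$
\|U\|_*^2=\sum_{(i,j)\in F}d_{ij}L_{ij}U_{ij}^2.
$$

Fix a round $t$. Put $U=P(t)-P^\star$, $y_{ij}=\theta_{ij}U_{ij}$, and $\boldsymbol v_i=\boldsymbol x_i(P^\star)-\boldsymbol x_i(P(t))$. The first-order conditions give

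$$
\boldsymbol y_i=\nabla R_i(\boldsymbol x_i(P^\star))-\nabla R_i(\boldsymbol x_i(P(t))).
$$

So the numbers $y_{ij}v_{ij}$ are contributions of $R_i$. Integrating the Jacobian of $(\nabla R_i)^{-1}$ along a segment gives $\boldsymbol v_i=\bar Q_i\boldsymbol y_i$, where $aD_i\preceq\bar Q_i\preceq bD_i$. Therefore,

$$
a\,\boldsymbol y_i^TD_i\boldsymbol y_i\le\boldsymbol y_i^T\boldsymbol v_i,\qquad \boldsymbol v_i^TD_i^{-1}\boldsymbol v_i\le b\,\boldsymbol y_i^T\boldsymbol v_i.
$$

Demands agree at $P^\star$, so the next error is $U'_{ij}=U_{ij}-\eta(v_{ij}-v_{ji})/L_{ij}$. Let $S=\sum_ic_i\boldsymbol y_i^T\boldsymbol v_i$. We need three estimates.

First, by the skew-symmetry of $U$ and (8),

$$
\sum_Fd_{ij}U_{ij}(v_{ij}-v_{ji})=\sum_ic_i\sum_j\lambda_{ij}y_{ij}v_{ij}\ge\delta S.
$$

Second, by the Cauchy–Schwarz inequality and $\lambda_{ij}\le1$,

$$
\sum_Fd_{ij}\frac{(v_{ij}-v_{ji})^2}{L_{ij}}\le\sum_i\sum_j\frac{d_{ij}v_{ij}^2}{\theta_{ij}D_{i;jj}}\le\sum_ic_i\boldsymbol v_i^TD_i^{-1}\boldsymbol v_i\le bS.
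$$

Third,

$$
\|U\|_*^2=\sum_ic_i\sum_j\lambda_{ij}D_{i;jj}y_{ij}^2\le S/a.
$$

Expanding the square and using $\eta<2\delta/b$, we obtain

$$
\|U'\|_*^2\le\|U\|_*^2-\eta(2\delta-b\eta)S\le\big(1-a\eta(2\delta-b\eta)\big)\|U\|_*^2.\qquad\square
$$

### A.4. Beliefs That Attain the Threshold

For $\omega,s>0$ and $\beta\in(0,1)$, define

$$
H(\omega,\beta,s)=\frac{\omega}{1-\beta}\begin{bmatrix}1+\beta&-2\beta/s\\-2\beta/s&\beta(1+\beta)/s^2\end{bmatrix},
\qquad\text{so that}\quad H\begin{bmatrix}1\\s\end{bmatrix}=\begin{bmatrix}\omega\\-\omega\beta/s\end{bmatrix}.
$$

The correlation in $H$ is $-2\sqrt\beta/(1+\beta)$. So $H\succ0$, its inverse has positive entries, and its correlation matrix has condition number $\big(\frac{1+\sqrt\beta}{1-\sqrt\beta}\big)^2$. Appending an identity block leaves this condition number unchanged. By Lemma 1, the resulting quadratic form has hedging ratio at most $\beta$.

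Suppose $\boldsymbol\beta\in[0,1)^n$ and (2) fails for a cycle $C$. Relabel $C$ as $(1,\dots,k)$, with indices modulo $k$. Then $\beta_i>0$ on $C$, and

$$
\sigma:=\Big(G(C)\prod_{i=1}^k\beta_i\Big)^{1/k}\ge1.
$$

Choose $p_1,\dots,p_k>0$ with

$$
\sigma\,\theta_{i,i+1}\,p_i=\beta_i\,\theta_{i,i-1}\,p_{i-1}\quad\text{for all }i\in C.
$$

This recursion closes up around the cycle by the definition of $\sigma$.

For $s>0$, define a mean-variance $\boldsymbol\beta$-setting $\mathcal S(s)$ as follows. All expected returns are zero and all $\gamma_i=1/2$. For $i\in C$, the matrix $\Sigma_i$ is block diagonal. Its block on the coordinates $(i-1,i+1)$ is $H_i=H(\theta_{i,i-1}p_{i-1},\beta_i,s)$, and its other block is the identity. All other firms have $\Sigma_i=I$. The edges of $C$ are thus decoupled from all other edges, and

$$
H_i\begin{bmatrix}1\\s\end{bmatrix}=\begin{bmatrix}\theta_{i,i-1}\,p_{i-1}\\-(\sigma/s)\,\theta_{i,i+1}\,p_i\end{bmatrix}. \tag{10}
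$$

Let $(W^\circ,P^\circ)$ be the feasible pair with $W^\circ_{i,i+1}=1$ and $P^\circ_{i,i+1}=p_i$ on the edges of $C$, and zeros on all other edges.

### A.5. Proofs of Theorem 1 and Corollary 1

Statement 1 provides a margin. So it implies statement 2 by Proposition 1, and statement 5 by Theorem 2. Statement 2 implies statements 3 and 4. At any limit of (3), the demands on every edge agree, so statement 5 implies statement 3.

It remains to show that statements 3 and 4 both fail when (2) fails. Dividing each $\beta_i$ on the violating cycle by $\sigma$ only shrinks the class of settings. So we may assume $\sigma=1$.

Consider $\mathcal S(1)$. Since $P^\circ_{i,i-1}=-p_{i-1}$, Eq. (10) shows that $(tW^\circ,tP^\circ)$ satisfies (5) for every real $t$. So statement 4 fails.

It follows that the linear part of (6) is a singular map from $\mathcal W$ to $\mathcal W$, so it is not onto. As the expected returns vary, the right-hand side $(\mu_{ij}/\theta_{ij}+\mu_{ji}/\theta_{ji})$ ranges over all of $\mathcal W$. Hence, (6) has no solution for some expected returns, and statement 3 fails. This proves Theorem 1.

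For part 1 of the corollary, suppose all gains equal one. Then Proposition 1 applies with $\delta=1$ and all $\beta_i=1$. Otherwise, some cycle has gain above one in one of its directions. So (2) fails when all $\beta_i<1$ are close enough to one.

For part 2, set $\beta_i=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$. Sufficiency follows from Lemma 1 and Theorem 1. Necessity follows because the correlation matrices in the counterexamples above have condition number at most $\kappa$. $\square$

### A.6. Proof of Theorem 3

If $F$ is empty, each firm optimizes alone and both parts are immediate. So assume $F\ne\emptyset$.

**Part 1.** We compactify the prices by writing them as angles. For $\boldsymbol\alpha\in\mathbb R^F$, set $\alpha_{ji}=-\alpha_{ij}$ and $\alpha_{ii}=0$. Let one unit of contract $(i,j)$ pay firm $i$ the amount

$$
X_{ij}\cos\alpha_{ij}-Y_{ij}\sin\alpha_{ij}.
$$

Let $B_i(\boldsymbol\alpha)$ be the matrix whose columns hold the coefficients of these payoffs. Its columns are orthonormal. Let $\boldsymbol m_i$ and $\Omega_i^\epsilon\succ0$ be the mean and covariance of firm $i$'s variables $(X,Y)$. The firm's optimal numbers of units are

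$$
\boldsymbol q_i(\boldsymbol\alpha)=(2\gamma_iB_i^T\Omega_i^\epsilon B_i)^{-1}B_i^T\boldsymbol m_i .
$$

Define the smooth map $f:\mathbb R^F\to\mathbb R^F$ by $f_{ij}=q_{ij}-q_{ji}$.

Adding $\pi$ to $\alpha_e$ negates the payoff of contract $e$ for both parties. So it negates $f_e$ and preserves the other coordinates of $f$. Stable points correspond one-to-one to zeros of $f$, modulo $\pi\mathbb Z^F$, at which no $\cos\alpha_e$ vanishes. The correspondence is $P_{ij}=\tan\alpha_{ij}$ and $W_{ij}=q_{ij}\cos\alpha_{ij}$.

We use two standard facts (Guillemin and Pollack 1974, Chapter 2).

- If a smooth family of maps is a submersion jointly in the variable and the parameter, then zero is a regular value for almost every parameter.
- Consider a vector bundle over a compact manifold without boundary, with rank equal to the dimension of the manifold. Any two sections transverse to the zero section have finite zero sets of the same parity. This is the homotopy invariance of the mod 2 intersection number.

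For each $\boldsymbol\alpha$, the map from $(\boldsymbol m_i)_{i\in[n]}$ to $f(\boldsymbol\alpha)$ is linear and onto, since each $B_i^T$ is onto. So, for almost all means, zero is a regular value of $f$ and of its restriction to each hyperplane $\{\alpha_e=\pi/2\}$. These hyperplanes have dimension $|F|-1$, so they contain no zeros. Hence, every zero of $f$ gives a stable point.

Now let the generator $e$ of $\mathbb Z^F$ act on $\mathbb R^F\times\mathbb R^F$ by adding $\pi$ to $\alpha_e$ and negating coordinate $e$ of the second factor. The quotient is a vector bundle of rank $|F|$ over the torus $\mathbb R^F/\pi\mathbb Z^F$. Both $f$ and $(\sin\alpha_e)_{e\in F}$ define transverse sections of this bundle. The second has exactly one zero. So $f$ has a finite, odd number of zeros on the torus.

**Part 2.** We first bound the prices at all stable points. Let $\boldsymbol u_i$ have entries $W_{ij}$ in the $X$ coordinates and $-\epsilon P_{ij}W_{ij}$ in the $\xi$ coordinates. Then $\operatorname{Var}\Pi_i=\boldsymbol u_i^T\Omega_i\boldsymbol u_i$. Write $\zeta^X_{ij}$ and $\zeta^\xi_{ij}$ for the entries of $2\gamma_i\Omega_i\boldsymbol u_i$, with $\zeta^\xi_{ii}=0$. The first-order conditions are

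$$
\mu_{ij}-\theta_{ij}P_{ij}=\zeta^X_{ij}-\epsilon P_{ij}\zeta^\xi_{ij}. \tag{11}
$$

Multiply by $c_i\lambda_{ij}W_{ij}$ and sum over $i$ and $j\in J_i$. The price terms on the left cancel, since $\sum d_{ij}W_{ij}P_{ij}=0$. On the right, apply (8) to $\Omega_i$, giving both coordinates of contract $j$ the weight $\lambda_{ij}$. This yields

$$
\sum_i\sum_jc_i\lambda_{ij}\mu_{ij}W_{ij}\ge2\delta\sum_ic_i\gamma_i\boldsymbol u_i^T\Omega_i\boldsymbol u_i .
$$

The left side is linear in the $\boldsymbol u_i$, and the right side is positive definite. So all $\boldsymbol u_i$, and hence all $\zeta$, are bounded independently of $\epsilon$ and of the stable point. By (11),

$$
(\theta_{ij}-\epsilon\zeta^\xi_{ij})P_{ij}=\mu_{ij}-\zeta^X_{ij}.
$$

So, for small $\epsilon$, all stable prices lie in one compact set.

Let $\Phi(P,\epsilon)\in\mathbb R^F$ be the difference between the two demands on each edge. The map $\boldsymbol w_i\mapsto\boldsymbol u_i$ is injective for all $P$ and all real $\epsilon$, so $\Phi$ is smooth.

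At $\epsilon=0$, firm $i$'s covariance is a principal submatrix of $\Omega_i$, so its hedging ratio is at most $\beta_i$. By Proposition 1, the affine map $\Phi(\cdot,0)$ has a unique zero $P^\star$. Its linear part is therefore nonsingular. The implicit function theorem gives an open neighborhood of $P^\star$ that contains exactly one zero for each small $\epsilon$.

If there were zeros outside this neighborhood for arbitrarily small $\epsilon$, compactness would give a second zero at $\epsilon=0$. This is a contradiction. $\square$

### A.7. Proof of Theorem 4

We use the construction of Appendix A.4, now with $\sigma>1$.

**Part 1.** Consider $\mathcal S(\sigma)$. Use $P_{i,i+1}$ as the price coordinates on the cycle. The excess demands $x_{i,i+1}-x_{i+1,i}$ are a linear function of these prices; call its matrix $-Z$.

The diagonal of $Z$ is $L=\operatorname{diag}(L_{i,i+1})$. Each $H_i^{-1}$ has positive entries, so the off-diagonal entries of $Z$ are nonpositive. Hence, $K=I-L^{-1}Z$ is a nonnegative matrix.

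By (10), at the prices $P^\circ$ firm $i$ demands size 1 with $i-1$ and size $\sigma$ with $i+1$. So $-Z\boldsymbol p=(\sigma-1)\boldsymbol1$, and $K\boldsymbol p>\boldsymbol p$ in every coordinate. By the Perron–Frobenius theorem, $K$ has a real eigenvalue above one. So $L^{-1}Z$ has a negative eigenvalue.

The full iteration (3) is affine with linear part $I-\eta N$, where $N$ does not depend on $\eta$ or on the expected returns. The cycle is decoupled from the other edges, so $N$ has this negative eigenvalue too. By continuity, $N$ has an eigenvalue $\nu$ with negative real part for all nearby covariances.

Then $|1-\eta\nu|>1$ for every $\eta>0$. Pair the prices with a left eigenvector for $\nu$. The resulting scalar obeys an affine recursion with multiplier $1-\eta\nu$, so it is unbounded unless it starts at its fixed point. The exceptional initial prices lie in a proper affine subspace.

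**Part 2.** Start from $\mathcal S(1)$. For each $i\in C$, add the cost

$$
\tfrac14(\sigma-1)\theta_{i,i+1}p_iW_{i,i+1}^4
$$

to $R_i$. By Lemma 1, this is still a $\boldsymbol\beta$-setting. By (10), the three pairs $(0,0)$ and $\pm(W^\circ,P^\circ)$ satisfy (5).

Consider the Jacobian of (6) at $\pm W^\circ$. On the cycle edges, its off-diagonal entries are nonpositive. The row for edge $(i,i+1)$ sums to

$$
-\sigma p_i+3(\sigma-1)p_i+p_i=2(\sigma-1)p_i>0.
$$

So this block is strictly diagonally dominant. The remaining block is diagonal and positive. Hence, the Jacobian is nonsingular, and both solutions persist by the implicit function theorem. $\square$

### A.8. Proof of Theorem 5

Suppose (4) fails on a cycle. Each ordered pair occurs at most once in (4). So we can choose admissible linear valuations whose slopes are the ones appearing there. Theorem 1 then gives a setting with no stable point.

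Now suppose (4) holds. Let $\mathcal B$ be the box of valuations with $\theta^-_{ij}\le\theta_{ij}\le\theta^+_{ij}$ for all permitted $i\ne j$. A single $\delta$ is a margin for every $\Theta\in\mathcal B$.

*Uniqueness.* Let $(W,P)$ and $(W',P')$ be stable. By the mean value theorem, some $\Theta\in\mathcal B$ satisfies

$$
\phi_{ij}(P'_{ij})-\phi_{ij}(P_{ij})=\theta_{ij}(P'_{ij}-P_{ij}).
$$

Both pairs then satisfy (5) for the valuations $\Theta$ and the expected returns $\mu_{ij}-\phi_{ij}(P_{ij})+\theta_{ij}P_{ij}$. By Proposition 1, they coincide.

*Existence.* For $\Theta\in\mathcal B$, let $(W(\Theta),P(\Theta))$ be the stable point under linear valuations. Each $c_i$ in Lemma 2 is at least one and is a maximum of finitely many continuous functions of $\Theta$. So the map $T_\Theta(W)$ is jointly continuous, and (9) holds with a modulus $m>0$ independent of $\Theta$. This gives

$$
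m\|W(\Theta')-W(\Theta)\|_F\le\|T_{\Theta'}(W(\Theta))\|_F\to0\quad\text{as }\Theta'\to\Theta.
$$

Hence, $W(\Theta)$ and $P(\Theta)$ are continuous.

Map $\Theta$ to the array with entries $\int_0^1\phi'_{ij}(tP_{ij}(\Theta))\,dt$. This is a continuous map from $\mathcal B$ to itself, so it has a fixed point by Brouwer's theorem. At the fixed point, $\theta_{ij}P_{ij}=\phi_{ij}(P_{ij})$. So $(W(\Theta),P(\Theta))$ is stable under the nonlinear valuations. $\square$

### A.9. Proof of Theorem 6

Since (6) is a square linear system, it suffices to show that zero expected returns force $W=0$.

Let $(W,P)$ be stable with zero expected returns, and put $A_{ij}=(\Sigma_i\boldsymbol w_i)_j$. All pairs are permitted, so (5) gives $A_{ij}=-\theta_{ij}P_{ij}/(2\gamma_i)$ for all $i$ and $j$. Hence,

$$
\operatorname{tr}(A^2)=\sum_{i,j}A_{ij}A_{ji}=-\sum_{i,j}\frac{\theta_{ij}\theta_{ji}P_{ij}^2}{4\gamma_i\gamma_j}\le0.
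$$

Write $A=W\Sigma+\Delta$, where row $i$ of $\Delta$ is $\boldsymbol w_i^T(\Sigma_i-\Sigma)$. Let $s=\|\Sigma^{1/2}W\Sigma^{1/2}\|_F$. Since $W$ is symmetric, $\operatorname{tr}((W\Sigma)^2)=s^2$. Also,

$$
\|W\Sigma\|_F\le\sqrt\kappa\,s,\qquad \|\Delta\|_F\le\frac{\lambda_{\min}(\Sigma)}{3\sqrt\kappa}\|W\|_F\le\frac{s}{3\sqrt\kappa}.
$$

Therefore,

$$
0\ge\operatorname{tr}(A^2)\ge s^2-2\|W\Sigma\|_F\|\Delta\|_F-\|\Delta\|_F^2\ge\Big(1-\frac23-\frac19\Big)s^2.
$$

So $s=0$, and hence $W=0$. $\square$
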